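# On the Learnability of μ-Formulae under Nearly Uniform Distributions

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We ask how close to uniform the examples must be for uniform-distribution learning results to survive. The question comes from Kearns, Li, Pitt and Valiant [11]. They show by substitution that μ-formulae, in which no variable is repeated, are as hard to learn as arbitrary formulae in the distribution-free model. Such formulae are therefore cryptographically hard [13]. The substitution forces many variables to be equal, and so produces distributions that are very far from uniform. For uniform positive and negative examples, the same paper learns μDNF and group learns monotone DNF. The second result was extended to all monotone functions in [12], and Schapire [20] learns all μ-formulae from uniform labeled examples.

We keep every label correct, and allow the probabilities of two examples with the same label to differ by a factor of at most $1+\delta$. Bounded distributions of this kind were studied in [2,9]. We prove three kinds of results, which together place the boundary for group learning μ-formulae at $\delta=n^{-1/2+o(1)}$. For general algorithms this needs a cryptographic hypothesis, and for statistical query algorithms it does not.

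The first result is unconditional. For each $\gamma>0$ and $\delta=n^{-1/2+\gamma}$, any statistical query algorithm for monotone μ-formulae has cost $2^{n^{\Omega(1)}}$, even if it need only do slightly better than guessing. The target formulae are balanced, so this holds with a single source of labeled examples as well. Section 3 develops the technique, and section 4 applies it.

The second result, also in section 4, concerns all algorithms. Suppose that learning with errors (LWE) in dimension $\ell$ requires time $2^{\ell^\theta}$ for some $\theta>1/2$. Then, for the same $\delta$, μ-formulae of depth four are not group learnable in polynomial time. This theorem uses the separate sources of positive and negative examples of [11].

Section 5 shows that the exponent $1/2$ is optimal in both results. When $\delta\le 1/(5\sqrt n)$, all μ-formulae are group learnable in polynomial time by statistical queries. We also show that the statistical query cost for balanced monotone μ-formulae is $2^{(\delta\sqrt n)^{\Theta(1)}}$, from a polylogarithmic factor above the boundary up to constant $\delta$.

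The closest earlier work is that of Dachman-Soled, Feldman, Tan, Wan and Wimmer [5] on agnostic learning. They show that changing an $O(n^{-1/3})$ fraction of the labels of a certain μDNF removes its correlations with all parities of size up to $\Omega(\log n/\log\log n)$. For an iterated formula they reach size $2^{\Omega(\sqrt{\log n})}$ by changing an $o(1)$ fraction. They reach polynomial size for non-explicit monotone functions, which are not μ-formulae. We reach polynomial size for an explicit μ-formula, change no labels, and bound the perturbation at every point. Distributions that remove correlations of polynomial degree from a μ-formula were known [18], but their guarantees permit exponentially large deviations from uniformity. Cryptographic hardness for shallow representations is proved in [6], and from subexponential LWE in [23]. Our concern is to obtain hardness with each variable read once, at essentially the least possible distance from uniform.

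## 2 Definitions

A *μ-formula* is built from AND and OR gates of any fan-in, applied to literals on distinct variables. Its depth is the number of levels of gates. A function is *unate* if negating some of its variables makes it monotone. Every μ-formula is unate.

Unmarked probabilities, expectations, inner products and norms refer to the uniform distribution on $\{0,1\}^n$, and $\log$ is to base 2. We call $f$ *balanced* if $1/3\le \mathbf E f\le 2/3$. For nonconstant $f$, let $U^+$ and $U^-$ be uniform on $f^{-1}(1)$ and $f^{-1}(0)$. As in [11], the learner may draw from either of two unknown distributions $D^+$ and $D^-$ on these sets.

**Definition 1** *The pair $D^+,D^-$ is* $\delta$-uniform *if $D^+(x)\le(1+\delta)D^+(y)$ for all positive examples $x,y$, and $D^-(x)\le(1+\delta)D^-(y)$ for all negative examples $x,y$.*

In particular, the ratios $D^\pm/U^\pm$ lie between $1/(1+\delta)$ and $1+\delta$.

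A *group learner* draws examples and is then handed a fresh group, drawn entirely from $D^+$ or entirely from $D^-$. In either case it must name the source with probability at least $2/3$. It may choose the size of the group, and its running time includes reading and classifying the group. A learner in the ordinary sense, with any efficiently evaluable hypotheses, yields a group learner for groups of size one.

A *statistical query* [10] with tolerance $\tau$ names a function $h:\{0,1\}^n\to[0,1]$ and one of $D^\pm$. The answer is any number within $\tau$ of the corresponding mean of $h$. The *advantage* of $h$ is $|\mathbf E_{D^+}h-\mathbf E_{D^-}h|$.

**Definition 2** *A statistical query algorithm* weakly learns at cost $q$ *if it makes at most $q$ queries, of tolerance at least $1/q$, and with probability at least $2/3$ outputs a hypothesis of advantage at least $1/q$.*

A distribution is *$d$-wise uniform* if any $d$ of its coordinates are uniform. Equivalently, it gives every polynomial of degree at most $d$ the same mean as the uniform distribution does.

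For $0\le\rho\le1$, let $T_\rho f(x)$ be the mean of $f$ after each bit of $x$ is independently replaced by a random bit with probability $1-\rho$. The operator $T_\rho$ is self-adjoint, does not increase the $L_1$ or $L_2$ norm, and multiplies a parity of $j$ variables by $\rho^j$ [16].

Finally, we state the subexponential form of the hypothesis of Regev [19]. Residues modulo $Q$ are represented in $(-Q/2,Q/2)$.

**Definition 3** *For $0<\theta<1$, the hypothesis* LWE($\theta$) *asserts the following. There are efficiently computable primes $Q=Q(\ell)$, with $\ell\le Q\le\ell^{O(1)}$, and noise distributions on the integers $\omega$ with $|\omega|<Q/4$, for which every randomized algorithm running in time $2^{\ell^\theta}$ distinguishes these two sources with advantage $o(1)$:*

* *independent pairs $(c,\langle c,v\rangle+\omega)$, where $c\in\mathbb Z_Q^\ell$ is uniform, $\omega$ is fresh noise, and $v\in \mathbb Z_Q^\ell$ is uniform but fixed;*
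* *independent uniform pairs in $\mathbb Z_Q^\ell\times\mathbb Z_Q$.*

The usual rounded Gaussian noise, of width $Q/\ell$ say, can be truncated at $Q/4$ with negligible effect.

## 3 A Smoothing Argument

Suppose that a little noise makes the value of $f$ unpredictable from all but very few starting points. We show that a small reweighting then conceals $f$ from every low-degree statistic. The use of Markov's polynomial inequality along the noise operator is known (see [8]), and it is used in [7] to relate noise sensitivity to $L_1$ approximation. We need in addition a pointwise conclusion for each label separately.

**Fact 1** (Markov). A real polynomial of degree at most $d$ that is bounded by 1 in absolute value on $[0,1]$ has derivative bounded by $2d^2$ there.

**Theorem 1** *Let $f$ be a balanced function of $N$ variables with mean $\beta$. Let $\rho=1-1/(100d^2)$ and $\eta\le1/100$. Suppose that*
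$$\Pr\big(|T_\rho f-\beta|>\eta\big)\le\eta\,(N+1)^{-d}.$$
*Then $f$ has a $30\eta$-uniform pair $D^+,D^-$ in which both distributions are $d$-wise uniform. The mixture $\beta D^++(1-\beta)D^-$ has density within $12\eta$ of 1 at every point.*

**Proof:** Write $T=T_\rho$, and let $P$ be any polynomial of degree at most $d$. For a function $\sigma$ with $|\sigma|\le1$, the expression $\langle\sigma,T_rP\rangle$ is a polynomial in $r$ of degree at most $d$, bounded by $\|P\|_1$ on $[0,1]$. Taking $\sigma$ to be the sign of $P-TP$, Fact 1 gives
$$\|P-TP\|_1\le\|P\|_1/50. \tag{1}$$
Hence $T$ is invertible on these polynomials, with $\|T^{-1}P\|_1\le\frac{50}{49}\|P\|_1$.

There are at most $(N+1)^d$ nonzero Fourier coefficients of $P$, each at most $\|P\|_1$ in absolute value. So $\|P\|_\infty\le(N+1)^d\|P\|_1$, and the hypothesis yields
$$\mathbf E\big[|Tf-\beta|\,|P|\big]\le2\eta\|P\|_1. \tag{2}$$
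Applying (2) to $T^{-1}P$, we get
$$|\mathbf E[(f-\beta)P]|=|\mathbf E[(Tf-\beta)\,T^{-1}P]|\le3\eta\|P\|_1. \tag{3}$$

Next we show that $P$ has a fair share of its norm on the positive examples. The functions $|P|$ and $T|P|$ have the same mean, and $T|P|\ge|TP|$. Writing $(\cdot)_+$ for the positive part,
$$\mathbf E(T|P|-|P|)_+=\mathbf E(|P|-T|P|)_+\le\|P-TP\|_1.$$
Together with (1) and (2), this gives
$$\mathbf E[f|P|]\ \ge\ \mathbf E[(Tf)|P|]-\tfrac1{50}\|P\|_1\ \ge\ \big(\beta-2\eta-\tfrac1{50}\big)\|P\|_1\ \ge\ \tfrac14\|P\|_1. \tag{4}$$

By (3) and (4), the map $fP\mapsto\mathbf E[(\beta-f)P]$ is a well-defined linear functional of norm at most $12\eta$ on a subspace of $L_1$. The Hahn–Banach theorem supplies a function $\varphi$ with $|\varphi|\le12\eta$ such that $\mathbf E[f\varphi P]=\mathbf E[(\beta-f)P]$ for all $P$. That is,
$$\mathbf E\Big[\frac{f(1+\varphi)}{\beta}\,P\Big]=\mathbf EP.$$
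Thus $f(1+\varphi)/\beta$ is the density of a $d$-wise uniform distribution $D^+$ on the positive examples. Any two of its probabilities have ratio at most $(1+12\eta)/(1-12\eta)\le1+30\eta$. The same argument for $1-f$ gives $D^-$, and the assertion about the mixture follows. □

The exceptional set in Theorem 1 must be exponentially small, so ordinary noise sensitivity is not enough. We meet the requirement with a NAND tree whose lower levels amplify noise and whose upper levels tolerate exceptional subtrees. The tree and its fixed point
$$p=(\sqrt5-1)/2,\qquad p^2+p=1,$$
are those of Valiant [22]. Amplifying noise by recursion is as in [15], and Claim 2 below adapts the analysis of recursive majority in [3].

**Theorem 2** *For every integer $M\ge2$ there is a monotone μ-formula $g$ of size $M^{O(1)}$ such that, for $\rho=1-1/M$,*
$$\Pr\big(|T_\rho g-p|>1/M\big)\le2^{-M}.$$

**Proof:** The NAND of two independent bits of mean $p$ has mean $p$. Two levels of NAND gates compute the monotone formula $(y_1\wedge y_2)\vee(y_3\wedge y_4)$.

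**Claim 1.** For $0<\kappa<1$ there is a monotone μ-formula $g_0$ of size $(M/\kappa)^{O(1)}$ with $\mathbf E(T_\rho g_0-p)^2\le\kappa$.

**Proof.** Consider the infinite formula $x_1\circ_1(x_2\circ_2(\cdots))$, where $\circ_j$ is OR if the $j$th binary digit of $p$ is 1, and AND otherwise. Its value is determined almost surely and has mean $p$. Put disjoint copies of it at the leaves of a complete binary NAND tree of depth $t$.

Let $v_t$ be the variance of $T_\rho$ applied to this function, and put $\Delta_t=p(1-p)-v_t$. Since $v_0\le\rho^2p(1-p)$, we have $v_0/\Delta_0\le M$. By the independence of the two subtrees,
$$v_{t+1}=(p^2+v_t)^2-p^4=v_t(1-\Delta_t),\qquad \Delta_{t+1}=\Delta_t(1+v_t).$$
Each level therefore multiplies $v_t/\Delta_t$ by
$$\frac{1-\Delta_t}{1+v_t}\le\frac1{1+v_t+\Delta_t}=\frac1{1+p(1-p)}<0.81.$$
So $v_t\le M(0.81)^t\le\kappa/4$ for some even $t=O(\log(M/\kappa))$.

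Now cut each infinite formula off after $b$ variables. This changes the value of the tree with probability at most $2^{t+1-b}$, which is at most $\kappa/4$ for some $b=O(\log(M/\kappa))$. The claim follows from the triangle inequality in $L_2$. □

Let $R$ be the complete binary NAND tree of depth $2t$, for a new value of $t$ to be chosen. It has $r=4^t$ leaves.

**Claim 2.** Let $B$ be a set of leaves of $R$, and give the other leaves independent values of mean $p$. The probability that these values leave $R$ undetermined is at most $|B|(0.9)^t$.

**Proof.** Consider a node computing $(y_1\wedge y_2)\vee(y_3\wedge y_4)$, and let $u_i$ be the probability that $y_i$ is undetermined. Two or more inputs are undetermined with probability at most $\frac12\sum u_i$.

If only $y_i$ is undetermined, then the node is undetermined only when the other three inputs make $y_i$ pivotal. Determined values do not change if we also give the leaves in $B$ independent values of mean $p$. So the other three inputs are determined and make $y_i$ pivotal with probability at most $p(1-p^2)=p^2$. This event is independent of the subtree of $y_i$.

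The node is thus undetermined with probability at most $(\frac12+p^2)\sum u_i\le0.9\sum u_i$. Induction on $t$ finishes the proof. □

Choose the least $t$ with $(0.9)^t\le1/(2M^2)$, so that $r=M^{O(1)}$. Take $g_0$ from Claim 1 with $\kappa=1/(8M^2r^3)$, and let $g$ be $R$ applied to $r$ disjoint copies of $g_0$. Then $T_\rho g=R(Z_1,\dots,Z_r)$, where $R$ is extended multilinearly and the $Z_i$ are independent copies of $T_\rho g_0$.

Call $i$ bad if $|Z_i-p|>1/(2Mr)$. This has probability at most $4M^2r^2\kappa=1/(2r)$. Hence $M$ or more indices are bad with probability at most $\binom rM(2r)^{-M}\le2^{-M}$.

Suppose that fewer than $M$ are bad. Replacing all the other $Z_i$ by $p$ changes $R$ by at most $1/(2M)$. By Claim 2, then replacing the bad ones by $p$ changes it by at most $M(0.9)^t\le1/(2M)$. Since $R(p,\dots,p)=p$, the theorem follows. □

## 4 Negative Results

Only Theorem 5 below uses an unproved hypothesis. Both proofs use the bounded differences inequality [14].

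**Fact 2.** Let $F$ be a function of $s$ independent arguments, each of which can change $F$ by at most $a$. Then $\Pr(|F-\mathbf EF|>t)\le2e^{-2t^2/(sa^2)}$.

**Theorem 3** *There is a constant $C$ such that the following holds for all large $n$. Let $d\ge\log n$ be an integer, and let $d^C/\sqrt n\le\delta\le1/4$. Any statistical query algorithm that weakly learns balanced monotone μ-formulae over $n$ variables, under all $\delta$-uniform pairs, has cost at least $2^{d/4}$.*

**Proof:** Take $g$ from Theorem 2 with $M=100d^2$, and write $|g|$ for its size. Let $f$ be an OR of $s=\lceil p^{-w}\ln2\rceil$ terms, each an AND of $w$ copies of $g$, with all copies disjoint. Here $w$ is the largest integer for which $N=sw|g|\le n/2$.

We have $|g|=d^{O(1)}$ and $n\ge d^{2C}$. So for large enough $C$, the width $w$ tends to infinity with $n$. Also $w=O(\log n)=o(M)$, and $s\ge n/(8w|g|)$ by the maximality of $w$. Since $|\mathbf Eg-p|\le2/M$, each term has mean $(1+o(1))p^w$. Hence $\beta=\mathbf Ef=1/2+o(1)$.

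**Claim 1.** The formula $f$ has a $\delta$-uniform pair of $d$-wise uniform distributions.

**Proof.** Let $\rho=1-1/M$, and let $Y_j$ be $T_\rho$ applied to the $j$th term. The $Y_j$ are independent, and
$$T_\rho f=1-\prod_{j=1}^s(1-Y_j).$$
By Theorem 2, except with probability $sw2^{-M}$, every $Y_j$ is at most $(p+1/M)^w\le1/s$.

Let $F$ be the displayed expression with $Y_j$ replaced by $\min(Y_j,1/s)$. Then $|\mathbf EF-\beta|\le sw2^{-M}\le\sqrt{M/s}$. By Fact 2, $F$ is within $\sqrt{M/s}$ of its mean except with probability $2e^{-2M}$. So for $\eta=2\sqrt{M/s}$,
$$\Pr(|T_\rho f-\beta|>\eta)\le n2^{-M}\le n^{-d-1}\le\eta(N+1)^{-d},$$
where we used $d\ge\log n$. The lower bound on $s$ gives $30\eta\le d^{O(1)}/\sqrt n$, which is at most $\delta$ for large enough $C$. In particular $\eta\le1/100$, and Theorem 1 applies. □

We now hide the relevant variables, by the standard method of [4,21]. Arrange $2N$ of the $n$ variables in $N$ pairs. A string $\sigma\in\{1,2\}^N$ picks one variable from each pair. Let $f_\sigma$ be $f$ on the picked variables. Let $D^\pm_\sigma$ follow the distributions of Claim 1 on those variables and be uniform on the rest. This pair is $\delta$-uniform for $f_\sigma$.

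**Claim 2.** For any $h:\{0,1\}^n\to[0,1]$ and either sign,
$$\mathbf E_\sigma\big(\mathbf E_{D_\sigma^\pm}h-\mathbf Eh\big)^2\le4\cdot2^{-d}.$$

**Proof.** Write the densities of $D^\pm$ and $D_\sigma^\pm$ as $1+\Phi$ and $1+\Phi_\sigma$. They are at most 4, so $\|\Phi\|_2^2\le4$. The Fourier coefficients $\hat\Phi(S)$ vanish for $|S|\le d$, and
$$\langle\Phi_\sigma,\Phi_{\sigma'}\rangle=\sum_{S:\ \sigma=\sigma'\text{ on }S}\hat\Phi(S)^2.$$
The Gram matrix of the $\Phi_\sigma$ thus has nonnegative entries, and each row has average at most $4\cdot2^{-d}$. Its largest eigenvalue is therefore at most $2^N\cdot4\cdot2^{-d}$. It follows that $\mathbf E_\sigma\langle h,\Phi_\sigma\rangle^2\le4\cdot2^{-d}\|h\|_2^2$. □

Suppose that an algorithm has cost $q<2^{d/4}$. Fix its coins and answer each query $h$ with $\mathbf Eh$. This determines at most $q$ queries and one hypothesis, none of which depends on $\sigma$.

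By Claim 2, for all but an $O(q^32^{-d})=o(1)$ fraction of the $\sigma$, each of these functions has both of its means within $1/(3q)$ of its uniform mean. For such $\sigma$ the answers were legal, and the hypothesis has advantage less than $1/q$. Averaging over the coins, we find a $\sigma$ on which the algorithm fails with probability $1-o(1)$, against the oracle that answers $\mathbf Eh$ whenever this is legal. □

**Corollary 4** *For each $\gamma>0$ there is a $c>0$ such that weakly learning monotone μ-formulae by statistical queries under $n^{-1/2+\gamma}$-uniform pairs has cost at least $2^{n^c}$, for all large $n$. The same holds for a single source of correctly labeled examples in which every point has probability $(1\pm n^{-1/2+\gamma})2^{-n}$.*

**Proof:** We may assume $\gamma<1/2$. Take $d=\lfloor n^{\gamma/C}\rfloor$. For the second statement use the mixture in Theorem 1. A query about labeled examples from this mixture is a known convex combination of one query to $D^+$ and one to $D^-$. □

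We turn to arbitrary algorithms. A reduction must manufacture nearly uniform negative examples of a formula that it does not know. Ours does this by using one noisy linear equation to certify that a subformula is false. Storing a secret table in the formula, with the example selecting its entries, follows [6]. Deriving equations on many subsets of a secret from one LWE instance follows Pietrzak [17], and [1] contains related reductions to sparse equations.

**Theorem 5** *Assume* LWE($\theta$) *for some $\theta>1/2$. Let $\gamma>0$ and $\sigma<2\theta$. Then μ-formulae of depth four are not group learnable in time $2^{(\log n)^\sigma}$ under $n^{-1/2+\gamma}$-uniform pairs, even if $D^+$ is exactly $U^+$. In particular, they are not learnable under such pairs in polynomial time by any polynomially evaluable representation.*

**Proof:** We may assume $\gamma<1/2$. Put $K=\lceil2/\gamma\rceil$, let $d$ be large, and set
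$$\ell=d^2,\qquad k=Kd,\qquad m=Q^{d+1},\qquad w=\lceil\log m\rceil,\qquad s=\ell(4Q)^k,$$
where $Q=Q(\ell)>k$. Split the LWE secret as $v=(v_1,\dots,v_d)$ with $v_t\in\mathbb Z_Q^d$, and define
$$u_i=\sum_{t=1}^d i^{\,t-1}v_t\qquad(1\le i\le k).$$

We first describe the target. An *item* is a pair $(a,b)\in\mathbb Z_Q^d\times\mathbb Z_Q$, so there are $m$ items. A *block* has $k$ rows, and each row has $w$ separate variables for each item. Let $X_{i,a,b}$ be the AND of the variables for item $(a,b)$ in row $i$. The item is *selected* in that row if $X_{i,a,b}=1$, and its *residue* there is $b-\langle a,u_i\rangle$. Define
$$B=\bigwedge_{i=1}^k\left[\Big(\bigvee_{b=\langle a,u_i\rangle}X_{i,a,b}\Big)\wedge\bigwedge_{b\ne\langle a,u_i\rangle}\overline{X_{i,a,b}}\right].$$
Thus $B=1$ exactly when every row selects something and all selected items have residue zero.

The target $f$ is the OR of $s$ copies of $B$ on disjoint blocks. It is a μ-formula of depth four, over
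$$n=skmw=Q^{(K+1+o(1))d}$$
variables. Put $\delta=n^{-1/2+\gamma}$.

A uniform block can be generated as follows. In each row make a Poisson number of independent uniform draws of items, with mean $\nu=-m\ln(1-2^{-w})$. Each item then appears with probability $2^{-w}$, independently of the others. Set its variables to $1^w$ if it appears, and to a uniform string other than $1^w$ if it does not.

Since $1/2\le\nu\le1.1$, a row has exactly one draw with probability at least $1/4$. Hence $\Pr(B=1)\ge(4Q)^{-k}$ and $\Pr(f=0)\le e^{-\ell}$. We take $D^+=U^+$ and simulate it by uniform strings, with statistical error at most $e^{-\ell}$.

A negative example is assembled from $s$ independent blocks. Each is obtained by repeating the following trial until it accepts.

**Sampling Algorithm:**

*Step 1.* Choose the number of draws in each row. If some row has none, choose all the items uniformly, choose $z\in\mathbb Z_Q$ uniformly, and go to step 4.

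*Step 2.* Index the draws by $j$, and let $i(j)$ be the row of draw $j$. Choose multipliers $h_j\in\mathbb Z_Q$ uniformly, subject to the condition that at least $d$ rows contain a nonzero multiplier.

*Step 3.* Take a pair $(c,y)$ from the source, and split $c$ as $(c_1,\dots,c_d)$. Choose the $b_j$ uniformly, and choose the $a_j$ uniformly among the solutions of
$$\sum_jh_j\,i(j)^{t-1}a_j=c_t\qquad(1\le t\le d). \tag{5}$$
Draw $j$ is the item $(a_j,b_j)$. Put $z=\sum_jh_jb_j-y$.

*Step 4.* Form the block from the draws, and accept it if $|z|\ge Q/4$.

Let $\alpha\ge0.4$ be the probability that a uniform $z$ is accepted, and put $\zeta=2^kQ^{d-k}$.

**Claim 1.** The block formed in a trial is uniform. If the source is uniform, then an accepted block is uniform too.

**Proof.** Take $d$ draws with nonzero multipliers, lying in distinct rows. Their coefficients in (5) form a Vandermonde matrix with nonzero column factors. So the linear map $(a_j)\mapsto c$ is onto. Since $c$ is uniform, the items are uniform and independent of the multipliers, given the numbers of draws. If $y$ is also uniform, then $z$ is uniform and independent of the block. □

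**Claim 2.** Suppose that the source is LWE with secret $v$. A block with $B=1$ is never accepted. Each block with $B=0$ is accepted with conditional probability within $\zeta$ of $\alpha$.

**Proof.** Condition on all the draws. If a row is empty, then $B=0$ and the probability is exactly $\alpha$. Otherwise (5) gives $\langle c,v\rangle=\sum_jh_j\langle a_j,u_{i(j)}\rangle$, and so
$$z=\sum_jh_jr_j-\omega,$$
where $r_j$ is the residue of draw $j$ and $\omega$ is the noise.

If $B=1$, all the residues vanish and $|z|<Q/4$. If $B=0$, some residue is nonzero, so unrestricted uniform multipliers would make $z$ uniform. Such multipliers violate the condition of step 2 only if they vanish on more than $k-d$ rows. This has probability at most $\zeta$, so imposing the condition changes the probability of acceptance by at most $\zeta$. □

Let $\tilde D$ be the distribution of the assembled example when the source is LWE with secret $v$. The errors of the $s$ blocks largely cancel, and this is where the exponent $1/2$ arises.

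**Claim 3.** There is a distribution $D^-$, within statistical distance $O(e^{-\ell})$ of $\tilde D$, such that the pair $U^+,D^-$ is $\delta$-uniform.

**Proof.** By Claim 2, an accepted block has density $1+\xi$ relative to the uniform distribution on $B^{-1}(0)$, where $|\xi|\le6\zeta$ and $\xi$ has mean zero under that distribution. Therefore $\tilde D/U^-=e^L$, where $L$ is the sum of $\ln(1+\xi)$ over the $s$ blocks.

Under either $U^-$ or $\tilde D$, the summands are independent, are at most $7\zeta$ in absolute value, and have means at most $36\zeta^2$ in absolute value. By Fact 2, under either distribution,
$$|L|\le36s\zeta^2+10\zeta\sqrt{s\ell}$$
except with probability $2e^{-\ell}$. Now
$$\zeta\sqrt{s\ell}=\ell\,4^kQ^{d-k/2}=n^{-\frac12+\frac3{2K+2}+o(1)}=o(\delta).$$
So the event $|L|>\delta/3$ has probability at most $2e^{-\ell}$ under both distributions.

Replace the density $e^L$ by 1 on this event, and normalize to obtain $D^-$. This moves $O(e^{-\ell})$ probability. Any two negative examples now have probabilities in ratio at most $e^{2\delta/3}\le1+\delta$. □

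Suppose that a group learner runs in time $t_0=2^{(\log n)^\sigma}$. Run it for at most $t_0$ steps on our simulated examples, and let a fair coin decide which kind of group it receives. Report "LWE" if it names the coin correctly. If it gives no answer, guess for it.

With an LWE source, its view is within $O(t_0e^{-\ell})$ of a run on $f$ under a $\delta$-uniform pair. It is then correct with probability at least $2/3-O(t_0e^{-\ell})$. With a uniform source, Claim 1 shows that all the examples are uniform, so it is correct with probability $1/2$.

Finally, $\log n=\Theta(\sqrt\ell\log\ell)$, so both $\log n$ and $(\log n)^\sigma$ are $o(\ell^\theta)$. In particular $t_0e^{-\ell}=o(1)$. Cutting off the sampling loops after polynomially many steps in $n$, and rounding the sampling probabilities to polynomially many bits, adds error $o(1)$. The test then takes time $t_0n^{O(1)}<2^{\ell^\theta}$ and has advantage at least $1/6-o(1)$ for every large square $\ell$. This contradicts LWE($\theta$). □

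We note that the formulae of Theorem 5 have very few negative examples, so that theorem depends on having a separate source for them. It also says nothing about depths two and three.

## 5 Matching Positive Results

Under uniform distributions, a single variable weakly predicts any monotone function [12]. We check that this survives a perturbation of order $n^{-1/2}$, however unbalanced the function is. It follows that neither Corollary 4 nor Theorem 5 holds for any $\gamma<0$.

Write $S(x)=\sum_i(2x_i-1)$, so that $\mathbf Ee^{\lambda S}\le e^{\lambda^2n/2}$. We use two standard facts [16]. The first is the edge-isoperimetric inequality. The second combines the Margulis–Russo formula with the Poincaré inequality.

**Fact 3.** At least $|A|\log(2^n/|A|)$ edges of the cube leave any nonempty set $A$.

**Fact 4.** If $f$ is monotone, and $\beta(r)$ is its mean on independent bits of mean $r$, then $r(1-r)\beta'(r)\ge\beta(r)(1-\beta(r))$.

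**Theorem 6** *Let $f$ be unate and nonconstant, and let $D^+,D^-$ be $\delta$-uniform with $\delta\le1/(5\sqrt n)$. Then some variable has advantage at least $1/(2n)$. Hence, under such pairs, μ-formulae are weakly learnable by statistical queries at cost $O(n)$, and are group learnable in polynomial time.*

**Proof:** Negating variables preserves their advantages, so assume that $f$ is monotone. Let $\beta=\mathbf Ef$ and $\Lambda=\log\frac1{\beta(1-\beta)}\ge2$.

The sum of $S$ over $f^{-1}(1)$ is the number of edges between positive and negative examples. Its sum over $f^{-1}(0)$ is the negative of that number. By Fact 3,
$$\mathbf E_{U^+}S-\mathbf E_{U^-}S\ge\Lambda.$$

For any set $A$ of measure at least $2^{-\Lambda}$, Jensen's inequality gives
$$\lambda\,\mathbf E\big[|S|\ \big|\ A\big]\le\ln\big(2^{\Lambda+1}e^{\lambda^2n/2}\big)$$
for all $\lambda>0$. Optimizing $\lambda$,
$$\mathbf E\big[|S|\ \big|\ A\big]\le\sqrt{2n(\Lambda+1)\ln2}\le1.1\,\Lambda\sqrt n.$$
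Passing from $U^\pm$ to $D^\pm$ therefore changes each mean of $S$ by at most $1.1\,\delta\Lambda\sqrt n<\Lambda/4$. The difference of the means remains at least $\Lambda/2\ge1$, so some variable has advantage at least $1/(2n)$.

Estimating the $2n$ means of the variables with tolerance $1/(16n)$ finds one with advantage at least $1/(4n)$. Its frequency in a group of $O(n^2)$ examples identifies the source of the group, by Fact 2. □

Above the boundary, one can still use the rare examples of unusual Hamming weight.

**Theorem 7** *For $n^{-1/2}\le\delta\le1$, balanced monotone functions are weakly learnable by statistical queries under $\delta$-uniform pairs at cost $O(n^2e^{8\delta^2n})$.*

**Proof:** Weighting the uniform distribution by $e^{\lambda S}$ gives independent bits of mean $r=e^\lambda/(e^\lambda+e^{-\lambda})$, and $dr/d\lambda=2r(1-r)$. By Fact 4, $\ln\frac{\beta(r)}{1-\beta(r)}$ has derivative at least 2 with respect to $\lambda$. Hence for $\lambda\ge0$,
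$$\mathbf E_{U^+}e^{\lambda S}\ge e^{2\lambda}\,\mathbf E_{U^-}e^{\lambda S}.$$

Take $\lambda=2\delta$ and put $A^\pm=\mathbf E_{D^\pm}e^{\lambda S}$. Then $A^+\ge e^{2\delta}A^-$. Also $A^+\ge1/2$, by Jensen's inequality and $\mathbf E_{U^+}S\ge0$. So $A^+-A^-\ge(1-e^{-2\delta})/2\ge\delta/3$.

Let $V$ be the statistical distance between the laws of $S$ under $D^+$ and $D^-$. Both distributions have density at most 6, so the Cauchy–Schwarz inequality gives
$$(\delta/3)^2\le2V\big(\mathbf E_{D^+}e^{2\lambda S}+\mathbf E_{D^-}e^{2\lambda S}\big)\le24\,Ve^{8\delta^2n}.$$
Thus $V\ge V_0$, where $V_0=e^{-8\delta^2n}/(216n)$.

Estimate the probability of each of the $n+1$ values of $S$ under both distributions, with tolerance $V_0/(4n+4)$. Accept the values that appear more likely under $D^+$. This hypothesis has advantage at least $V_0/2$. □

**Corollary 8** *Let $C$ be as in Theorem 3. For $(2\log n)^C/\sqrt n\le\delta\le1/4$, the least cost of weakly learning balanced monotone μ-formulae by statistical queries under $\delta$-uniform pairs is $2^{(\delta\sqrt n)^{\Theta(1)}}$.*

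**Proof:** Combine Theorem 7 with Theorem 3 for $d=\lfloor(\delta\sqrt n)^{1/C}\rfloor$. □

We have not determined the power of $\delta\sqrt n$ in Corollary 8. The positive results of this section are for weak and group learning only, and we do not show that all μ-formulae can be learned to arbitrary accuracy below the boundary.
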